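# On Convex Optimization, Randomization and Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much randomization can reduce the oracle complexity of minimizing a convex function over a compact convex set $\mathcal W$ when its sub-gradients lie in a given set $\mathcal X$. For centrally symmetric $\mathcal X$, the setting of Srebro & Sridharan (2012), we show that at fixed accuracy a problem solvable with $T$ randomized queries can require $T^{\Omega(T)}$ deterministic queries. This is the largest possible gap: $T^{O(T)}$ deterministic queries always suffice at twice the error. The same gap occurs between the deterministic oracle complexity and the sequential fat-shattering dimension of online learning. In these examples $\mathcal X$ is not convex. A second construction, with $\mathcal X\subset\mathbb R^n$ convex but not symmetric, needs $\Omega(n^{1/3})$ deterministic queries and only polylogarithmically many randomized ones at fixed accuracy. The separations do not cover the case where $\mathcal X$ is the ball of a norm.

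## 1 Introduction

Suppose we wish to minimize an unknown convex function $f$ over a known convex set $\mathcal W$, knowing only that its sub-gradients lie in a set $\mathcal X$. We query an oracle for local information about $f$ and must output $w\in\mathcal W$ with

$$f(w)-\min_{\mathcal W}f\le\beta .$$

The number of queries needed is the oracle complexity of the problem (Nemirovski & Yudin, 1983).

Srebro & Sridharan (2012) proved that, for every centrally symmetric $\mathcal X$, this number is at least the fat-shattering dimension of the linear class defined by $\mathcal W$ and $\mathcal X$. They asked whether that dimension also gives an upper bound. Bullins *et al.* (2026) proved an upper bound through the sequential fat-shattering dimension, which governs online learning. They also showed that the two bounds nearly match for $\ell_p/\ell_q$ problems with $p<q$. In the classical settings randomized methods obey essentially the same lower bounds as deterministic ones (Nemirovski & Yudin, 1983; Braun *et al.*, 2017).

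These results suggest that one parameter of the linear class might govern randomized optimization, deterministic optimization and online learning together. We show that in this generality it does not, and we determine how far apart the three can be. Assume $|\langle w,x\rangle|\le1$ on $\mathcal W\times\mathcal X$ and fix a sufficiently small accuracy.

1. There are problems in $\mathbb R^n$, with $\mathcal X$ centrally symmetric, that need $\Omega(n^{1/3})$ deterministic queries and $O(\log n/\log\log n)$ randomized queries.
2. There are problems with $\mathcal X$ convex that need $\Omega(n^{1/3})$ deterministic queries and $O(\log^2 n\log\log n)$ randomized queries.
3. For every $\mathcal X$, a randomized method with $T$ queries yields a deterministic method with $T^{O(T)}$ queries and twice the error. The first separation is therefore optimal.
4. For centrally symmetric $\mathcal X$, the sequential fat-shattering dimension of a problem with deterministic complexity $T$ can be $T^{\Omega(T)}$. No parameter that grows with $\mathcal W$ estimates the complexity with a smaller gap.

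In each construction $\mathcal X$ is either symmetric or convex, but not both.

Randomization is known to give a polynomial gain for finite sums accessed one term at a time (Woodworth & Srebro, 2016). It is also necessary for dimension-free stationarity guarantees in non-smooth non-convex optimization (Jordan *et al.*, 2023). Our separations concern a single convex function with exact values and sub-gradients.

Section 2 describes the model. Section 3 proves the main separation, Subsection 3.1 treats convex $\mathcal X$, and Subsection 3.2 shows that no larger gap is possible. Section 4 gives the consequences for online learning and shattering dimensions.

## 2 Randomized Oracle-Based Optimization

Throughout, $\mathcal W\subset\mathbb R^n$ is non-empty, compact and convex, and $\mathcal X\subset\mathbb R^n$ is non-empty and bounded. The pair is *normalized* if $|\langle w,x\rangle|\le 1$ on $\mathcal W\times\mathcal X$. Logarithms are natural.

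**Definition 1.** An oracle is *local* if it gives the same answer at $w$ for any two functions that agree in a neighborhood of $w$.

An algorithm makes adaptive queries in $\mathcal W$ and then outputs a point of $\mathcal W$. A randomized algorithm is a random choice of a deterministic one. It has accuracy $\beta$ if, for every admissible $f$, its output is $\beta$ sub-optimal with probability at least $2/3$.

### 2.1 Convex Functions With Prescribed Sub-gradients

Let $\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$ be the class of convex functions on $\mathcal W$ that have a sub-gradient in $\mathcal X$ at every point. A *minorant* of $f$ is an affine function $\ell(w)=c+\langle w,x\rangle$ with $x\in\mathcal X$ and $\ell\le f$ on $\mathcal W$. We call $c$ its intercept. A *first order oracle* returns a minorant with $\ell(w)=f(w)$, which we call a *tangent* at $w$.

**Definition 2.** The oracle complexity $m(\beta,\mathcal W,\mathcal X)$ is the least number of queries with which a deterministic algorithm, using some local oracle, attains accuracy $\beta$ on $\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$. The randomized oracle complexity $m^{\rm rand}(\beta,\mathcal W,\mathcal X)$ is defined in the same way.

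We omit the pair when it is clear. Our lower bounds hold for every local oracle. Our upper bounds use only a first order oracle, however it chooses its tangents.

**Example 1.** Functions that are Lipschitz in a norm correspond to a set $\mathcal X$ that is both convex and symmetric.

**Example 2.** Uniform approximation objectives $\max_i|\langle w,x_i\rangle-y_i|$ have sub-gradients in $\mathcal X=\{\pm x_i\}$. This set is symmetric but not convex.

**Example 3.** Let $\phi$ be convex, coordinatewise non-decreasing and 1-Lipschitz in the sup norm, as is a worst-case expectation over an unknown family of distributions. The objectives $\phi(\langle w,x_1\rangle,\dots,\langle w,x_N\rangle)$ correspond to $\mathcal X=\operatorname{conv}\{0,x_1,\dots,x_N\}$. This set is convex but in general not symmetric.

### 2.2 Cutting Planes

Many methods use a sub-gradient only as a cut separating the query from the solution. The following game measures the power of such methods.

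**Definition 3.** In each of $N$ rounds a player picks $w_t\in\mathcal W$ and an adversary replies with $x_t\in\mathcal X$. The adversary wins if some $w^*\in\mathcal W$ satisfies $\langle w_t-w^*,x_t\rangle>\beta$ for all $t$. Let $\operatorname{cut}(\beta)$ be the supremum of the $N$ for which the adversary has a winning strategy.

If $\operatorname{cut}(\beta)$ is finite, backward induction gives the player a winning strategy for $\operatorname{cut}(\beta)+1$ rounds. Feed this strategy sub-gradients of $f$, and let $w^*$ minimize $f$. Some round then has $f(w_t)-f(w^*)\le\langle w_t-w^*,x_t\rangle\le\beta$. Returning the best query gives

$$m(\beta)\le\operatorname{cut}(\beta)+1. \tag{1}$$

## 3 The Gap Between Randomized and Deterministic Oracle Complexity

**Theorem 1.** *For every $\beta\in(0,1/4]$ and every integer $D\ge D_0(\beta)$ there is a normalized pair in dimension at most $CD^3/\beta$, with $\mathcal X$ compact and centrally symmetric, such that*

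$$m(1/4)\ge D\qquad\text{and}\qquad m^{\rm rand}(\beta)\le \frac{C}{\beta^4}\,\frac{\log D}{\log\log D}.$$

*Here $C$ is a universal constant. The lower bound uses functions defined on all of $\mathbb R^n$ and holds even if queries outside $\mathcal W$ are allowed.*

The solution will be hidden at the end of a long path in a tree, and each sub-gradient will reveal one node. A deterministic method can be forced to discover the nodes one at a time. A randomized method can tilt its queries so that the oracle reveals deep nodes first.

Let $\Sigma$ be a finite non-empty set of labels. The nodes of the tree are the words of length at most $D$ over $[k]\times\Sigma$, and the root is the empty word $\emptyset$. We write $|v|$ for the depth of $v$, $v|i$ for its prefix of length $i$, and $z\preceq v$ if $z$ is a prefix of $v$. The label in the last letter of $z$ is $\sigma(z)$. For a measure $\lambda$ on the nodes, put $\bar\lambda(z)=\sum_{v\succeq z}\lambda_v$.

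A *mask* is a vector in $[-1,1]^M$ with at most $D$ entries outside $\{\pm1\}$. The following standard facts are proved in the appendix.

**Lemma 2.** *Let $k\ge3$, $\kappa\in(0,1)$ and $k\kappa^2\ge 8D\log(k|\Sigma|)$. There are unit vectors $\xi_z\in\mathbb R^k$, one for each non-root node, with properties (a) and (b).*

*(a) $|\langle\xi_y,\xi_z\rangle|\le\kappa$ whenever $y\ne z$.*

*(b) Given a node of depth less than $D$, a label, and at most $2D$ vectors in $\mathbb R^k$, the node has a child $z$ with that label for which some $\eta$ is orthogonal to all the given vectors, with $\|\eta\|_2\le1$ and $\|\eta-\xi_z\|_2\le\kappa$.*

*Moreover:*

*(c) Given at most $D$ vectors in $\mathbb R^M$, some mask is orthogonal to all of them.*

*Proof of Theorem 1.* Put $\rho=1/\lceil3/\beta\rceil$, $\kappa=D^{-1/3}$, $k=D^2$ and $M=3D^2/\rho$. Use the tree with a single label. Lemma 2 applies for large $D$.

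Let $\mathbb R^n$ consist of $D$ blocks $\mathbb R^k$ and $D$ blocks $\mathbb R^M$, with coordinate embeddings $A_i$ and $B_i$ respectively. For a node $v$, an index $j\in[M]$ and $r\in[-\rho,\rho]^D$, define

$$p_v=\sum_{i=1}^{|v|}A_i\xi_{v|i},\qquad h_{j,r}=\sum_{i=1}^D r_iB_ie_j .$$

Let $P=\operatorname{conv}\{p_v\}$ and $\mathcal W=P+\operatorname{conv}\{h_{j,r}\}$. For a non-root node $z$ let

$$Y_z=\{A_{|z|}\eta+B_{|z|}a:\ \|\eta-\xi_z\|_2\le\kappa,\ a\text{ is a mask}\},\qquad \mathcal X=\bigcup_z\,(Y_z\cup-Y_z).$$

For a distribution $\lambda$ on the nodes write $p(\lambda)=\sum_v\lambda_vp_v$. If $x\in Y_z$ has mask $a$, then

$$|\langle p(\lambda),x\rangle-\bar\lambda(z)|\le2\kappa,\qquad \langle h_{j,r},x\rangle=r_{|z|}a_j. \tag{2}$$

In particular $|\langle w,x\rangle|\le2$ on $\mathcal W\times\mathcal X$. We prove the lower bound at accuracy $1/2$ and the upper bound at accuracy $5\rho$. Halving $\mathcal X$ then gives the theorem.

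**Step 1: deterministic algorithms.** Consider an algorithm with queries $w_1,\dots,w_{D-1}$ and output $w_D$. Start at $v_0=\emptyset$ and put $\delta=1/(4D)$. On receiving $w_t$, use Lemma 2(b) and (c) to choose a child $v_t$ of $v_{t-1}$ and a vector $x_t\in Y_{v_t}$ orthogonal to $w_1,\dots,w_t$. Answer according to

$$f_t(w)=\max_{s\le t}\{-\langle w,x_s\rangle-s\delta\}. \tag{3}$$

At $w_t$ every later piece is strictly below piece $t$. Thus $f_D=f_t$ near $w_t$, and all the answers are correct for $f_D$. We have $f_D(w_D)\ge-1/4$ and $f_D(p_{v_D})\le-1+2\kappa$, so the error exceeds $1/2$.

**Step 2: preparing the randomized algorithm.** Fix $f\in\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$. Let $p(\lambda^*)$ minimize $f$ on $P$, with value $f^*$. By (2), $f^*\le\min_{\mathcal W}f+\rho$.

Since $f^*\in[f(0)-2,f(0)]$, one of the numbers $\tau=f(0)+4\kappa-i\rho$, with $0\le i\le2/\rho$, satisfies

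$$f^*+4\kappa\le\tau\le f^*+4\kappa+\rho.$$

The algorithm draws one uniform index $j\in[M]$, which is its only random choice. It makes one run for each $\tau$ and returns the best point found. A run is abandoned if an instruction cannot be carried out inside $\mathcal W$ or if it exceeds the query bound proved below. We analyze the run with the correct $\tau$ and replace $f$ by $f-\tau$, so that $f^*\le-4\kappa$.

Call a minorant a *demand at $z$* if its slope lies in $-Y_z$, and a *cap at $z$* if its slope lies in $Y_z$. Let $c_z$ be the largest intercept of a demand at $z$. It is attained because $Y_z$ is compact. Let $a^z$ be the mask of an element of $Y_z$ that attains it. Evaluating minorants at $p(\lambda^*)$ and using (2) gives

$$c_z\le\bar\lambda^*(z),\qquad\text{and}\qquad \ell(p(\lambda))\le0\ \text{ for every cap $\ell$ whenever }\bar\lambda\le\bar\lambda^*. \tag{4}$$

Call a non-root node $z$ *heavy* if $\bar\lambda^*(z)\ge\rho$. There are at most $D/\rho$ heavy nodes. Hence, with probability at least $1-D^2/(\rho M)=2/3$, we have $|a^z_j|=1$ for all of them. Assume this from now on.

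The run keeps a list of pairs $(z,c)$ with $c\le c_z$, initially empty. Working upwards from the leaves, define $\bar\lambda(z)$ for each non-root $z$ as the maximum of the listed values at $z$ and the sum of $\bar\lambda$ over the children of $z$. By (4) and induction, $\bar\lambda\le\bar\lambda^*$. These numbers are therefore the subtree masses of a distribution $\lambda$, with the unused mass placed at the root.

Define the *deficit* $d(z)=c_z-\bar\lambda(z)$. Deficits are at most 1 and cannot increase when the list grows. Nodes that are not heavy have deficit less than $\rho$.

A *probe* with $r\in[0,\rho]^D$ queries the two points $p(\lambda)\pm h_{j,r}$. It keeps the larger value $\psi$ and the corresponding tangent. By (2) and the assumption on $j$,

$$\psi\ge d(y)+r_{|y|}-2\kappa\quad\text{for every heavy }y. \tag{5}$$

If $\psi>\rho$, then by (4) the tangent is a demand at some node $z$. Its intercept $c\le c_z$ satisfies

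$$\psi\le c-\bar\lambda(z)+r_{|z|}+2\kappa. \tag{6}$$

**Step 3: searching for a deep node.** Put $K=2/\rho^2$ and $\epsilon=\rho/(4K)$. Suppose all deficits are at most $U$, and let $\rho\le\theta\le U\le\theta+\rho/2$. We describe a procedure $\mathrm{Search}(\theta)$ that uses at most $1+4\log D/\log\log D$ probes and has one of two outcomes.

- It returns nothing, and all deficits are less than $\theta$.
- It returns $(z,c)$ with $c\le c_z$ and $c-\bar\lambda(z)>\theta-\epsilon$, and every node of deficit at least $\theta$ has depth at most $|z|$.

The procedure keeps a set $I$ of live depths. For each $i\in I$ it keeps an upper bound $u_i\in[\theta,U]$ on the deficits at depth $i$. Initially $I=[D]$ and $u_i=U$. With $L=\log D$, define

$$\omega_i=e^{L(u_i-\theta)},\qquad \Omega=\sum_{i\in I}\omega_i,\qquad F_i=\frac1\Omega\sum_{i'\in I,\ i'\le i}\omega_{i'}.$$

While $I$ is non-empty, probe with $r_i=U-u_i+\epsilon F_i$ for $i\in I$ and $r_i=0$ otherwise. These numbers lie in $[0,\rho]$.

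If $\psi\le U+2\kappa$, put $F^*=0$. Otherwise (6) gives a pair $(z,c)$ with $c-\bar\lambda(z)+r_{|z|}>U$. This forces $|z|\in I$ and

$$c-\bar\lambda(z)>u_{|z|}-\epsilon\ge\theta-\epsilon.$$

In that case record $(z,c)$, put $F^*=F_{|z|}$, and delete all depths up to $|z|$ from $I$.

In both cases $\psi\le U+\epsilon F^*+2\kappa$. By (5), a heavy node at a remaining live depth $i$ has deficit at most

$$u_i-\epsilon(F_i-F^*)+4\kappa .$$

Lower $u_i$ to this value if it is smaller, and delete $i$ if $u_i$ falls below $\theta$. The bounds at live depths remain valid for nodes that are not heavy, because their deficits are below $\rho\le\theta$.

When $I$ is empty, return the last recorded pair, if there is one. Every deleted depth is either at most the depth of that pair or has all its deficits below $\theta$. The outcome is therefore as claimed.

It remains to count the probes. The ratios $\omega_i/\Omega$ are the successive increments of $F$. So one step multiplies $\Omega$ by at most

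$$e^{4\kappa L}\sum_{i:\,F_i>F^*}\frac{\omega_i}{\Omega}\,e^{-L\epsilon(F_i-F^*)}\le e^{4\kappa L}\int_0^\infty e^{-L\epsilon s}\,ds=\frac{e^{4\kappa L}}{L\epsilon}\le L^{-1/2}$$

for large $D$. Initially $\Omega\le D^2$, and $\Omega\ge1$ as long as $I$ is non-empty. This gives the stated bound.

**Step 4: lowering the deficits.** Suppose all deficits are at most $U$, where $U\ge2\rho$. Put $\theta_l=U-\rho/2+l\epsilon$. A *stage* calls $\mathrm{Search}(\theta_l)$ for $l=1,\dots,K$. It adds each returned pair to the list and stops when a call returns nothing. We claim that some call does return nothing. All deficits are then less than $\theta_K=U-\rho/4$.

Let $\bar\lambda_0$ be the subtree masses at the start of the stage. The heavy nodes are covered by at most $1/\rho$ paths from the root. Splitting these paths according to $\lfloor\bar\lambda_0/\rho\rfloor$ partitions the heavy nodes into fewer than $K$ chains. On each chain $\bar\lambda_0$ varies by less than $\rho$.

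Suppose all $K$ calls return pairs $(z_l,c^{(l)})$. The nodes $z_l$ are heavy, so $z_l$ and $z_{l'}$ lie in one chain for some $l<l'$. At call $l'$ we have $d(z_{l'})>\theta_{l'-1}\ge\theta_l$. The same was true at call $l$, and hence $z_{l'}\preceq z_l$. Consequently, at call $l'$,

$$\bar\lambda(z_{l'})\ge c^{(l)}>\bar\lambda_0(z_l)+U-\rho/2>\bar\lambda_0(z_{l'})+U-3\rho/2 .$$

Since $c_{z_{l'}}\le\bar\lambda_0(z_{l'})+U$, this gives $d(z_{l'})<3\rho/2\le\theta_l$, a contradiction.

Start with $U=1$. After at most $4/\rho$ stages all deficits are below $2\rho$. By (2) and (4), the tangent at $p(\lambda)$ then has value at most $2\rho+2\kappa$ there. Undoing the shift by $\tau$, the error of $p(\lambda)$ is at most $4\rho+6\kappa\le5\rho$.

There are $O(1/\rho)$ runs, $O(1/\rho)$ stages per run and $O(1/\rho^2)$ searches per stage. This proves the upper bound. □

Step 1 is a resisting oracle in the style of Nemirovski & Yudin (1983). The choice of $\lambda$ in Step 2 follows the closure algorithm of learning theory (Helmbold *et al.*, 1990), and Step 3 is an exponential weights argument.

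### 3.1 Convex Sets of Sub-gradients

The preceding algorithm relies on the non-convexity of $\mathcal X$, since an average of masks can be zero. An exponential gap nevertheless exists for convex $\mathcal X$, where the function class is closed under averages as well as maxima. We attach the masks to the nodes, let descendants inherit them, and penalize sub-gradients that mix different branches.

**Theorem 3.** *For every $\gamma\in(0,1/100]$ and every integer $D\ge3$ there is a normalized pair in dimension at most $C_\gamma D^3$, with $\mathcal X$ compact, convex and containing $0$, such that*

$$m(\gamma^2/80)\ge D\qquad\text{and}\qquad m^{\rm rand}(\gamma^3)\le C_\gamma\log^2D\,\log\log D .$$

*Here $C_\gamma$ depends only on $\gamma$. The lower bound holds even if queries outside $\mathcal W$ are allowed.*

Note that the randomized algorithm attains a smaller error than the one ruled out for deterministic algorithms.

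*Proof.* Put $G=20/\gamma^2$ and $M=2D$. Choose $\kappa$, depending only on $\gamma$, so that $1/\kappa$ is an integer and $\zeta:=2\kappa(G+1)\le\gamma/2$. Let $\Sigma$ be the set of masks whose entries are multiples of $\kappa$. Since $|\Sigma|\le(3/\kappa)^{2D}$, Lemma 2 applies with $k=O_\gamma(D^2)$.

Let $\mathbb R^n$ consist of one coordinate $e_0$, two groups of $D$ blocks $\mathbb R^k$ with embeddings $A_i$ and $A_i'$, and $D$ blocks $\mathbb R^M$ with embeddings $B_i$. An *atom* at a node $z$ of depth $t\ge1$ is a vector

$$x=e_0+A_t\eta_t+\sum_{s<t}A'_s\eta_s+\sum_{s\le t}B_sa_s, \tag{7}$$

where $\|\eta_s-\xi_{z|s}\|_2\le\kappa$, $a_s\in[-1,1]^M$ and $\|a_s-\sigma(z|s)\|_\infty\le\kappa$. Let $-\mathcal X$ be the convex hull of $0$ and the atoms. Put $q_\emptyset=0$, and for $v\ne\emptyset$ put

$$q_v=-Ge_0+(G+1)\sum_{i=1}^{|v|}A_i\xi_{v|i}+GA'_{|v|}\xi_v .$$

Finally, let $Q=\operatorname{conv}\{q_v\}$ and $\mathcal W=Q+\operatorname{conv}\{\pm\gamma B_se_j\}$.

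Define $R(v,z)$ to be $1$ if $z\preceq v$, $0$ if $z\succ v$, and $-G$ if $v$ and $z$ are incomparable. Represent each $x\in-\mathcal X$ as a combination of atoms, and let $\mu$ be the resulting measure on non-root nodes. It has total mass at most 1, and

$$\Big|\langle q_v,x\rangle-\sum_z\mu_zR(v,z)\Big|\le\zeta,\qquad \Big|\langle B_se_j,x\rangle-\sum_{|z|\ge s}\mu_z\,\sigma(z|s)_j\Big|\le\kappa. \tag{8}$$

In particular $|\langle w,x\rangle|\le2G$. We prove the lower bound at accuracy $1/2$ and the upper bound at accuracy $6\gamma$. Dividing $\mathcal X$ by $2G$ then gives the theorem.

**Step 1: deterministic algorithms.** Let $w_1,\dots,w_{D-1}$ be the queries and $w_D$ the output. On receiving $w_t$, choose a mask $a_t$ such that $B_ta_t$ is orthogonal to $w_1,\dots,w_t$, and round it to a label. By Lemma 2(b), choose a child $v_t$ of $v_{t-1}$ with that label, and a vector $\eta_t$ such that $A_t\eta_t$ and $A'_t\eta_t$ are orthogonal to $w_1,\dots,w_t$. Let $x_t$ be the atom (7), and answer according to (3) with $\delta=1/(4D)$.

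For all $t\ge s$ we have

$$\langle w_s,x_t\rangle=\langle w_s,y_s\rangle,\qquad\text{where } y_s=e_0+\sum_{i<s}(A'_i\eta_i+B_ia_i).$$

Later pieces are therefore strictly below piece $s$ at $w_s$, and the answers are correct for $f_D$.

Every $q_v$ satisfies $\langle q_v,y_D\rangle\le0$. Since $w_D\in\mathcal W$, it follows that $f_D(w_D)\ge-\gamma-1/4$. On the other hand $f_D(q_{v_D})\le-1+\zeta$. The error exceeds $1/2$.

**Step 2: restricted problems.** Fix $f$, and let $w^*=\sum_v\lambda^*_vq_v$ minimize it on $Q$, with value $f^*\le\min_{\mathcal W}f+\gamma$. From now on $\delta=\gamma^2/12$.

For a set $S$ of nodes that contains the root and is closed under prefixes, put

$$Q_S=\operatorname{conv}\{q_v:v\in S\},\qquad \operatorname{val}(S)=\min_{Q_S}f,\qquad \ell[S]=\min_{Q_S}\ell .$$

Every minorant has $\ell[S]\le\operatorname{val}(S)$. We write $\ell'$ for its linear part.

Let $h$ be $0$ or $\pm\gamma B_se_j$. Run exponentiated gradient (Kivinen & Warmuth, 1997) over the vertices of $Q_S$, querying $f$ at $w_t+h$. Its average regret is at most $\delta$ after $O(G^2\delta^{-2}\log(2|S|))$ rounds. The average $\ell$ of the tangents is a minorant, because $\mathcal X$ is convex. The regret bound gives

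$$\ell[S]+\ell'(h)\ \ge\ \min_tf(w_t+h)-\delta\ \ge\ \min_{w\in Q_S}f(w+h)-\delta. \tag{9}$$

Call this procedure $\mathrm{Solve}(S,h)$. Its output satisfies $\ell[S]\ge\operatorname{val}(S)-2\gamma-\delta$.

Call a non-root node $y$ *heavy* if $\bar\lambda^*(y)\ge\gamma$. Let $\ell$ be a minorant with $\ell[S]\ge f^*$, slope $-x$ and measure $\mu$. Then $\ell(0)\ge\ell(w^*)$, that is, $\langle w^*,x\rangle\ge0$. By (8), the incomparable pairs have $\lambda^*\otimes\mu$ measure at most $2/G$. A node incomparable with $y$ is incomparable with all descendants of $y$. Hence, for every heavy $y$,

$$\mu\{z:\ z\text{ is incomparable with }y\}\le\frac2{G\gamma}=\frac\gamma{10}. \tag{10}$$

**Step 3: testing a depth.** To test depth $s$, draw $h=\pm\gamma B_se_j$ with a uniform index and sign, and run $\mathrm{Solve}(S,h)$. The test succeeds if the measure of the output has $\bar\mu(z)\ge\gamma/2$ for some node $z$ of depth $s$. It then returns such a node.

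Suppose $\operatorname{val}(S)\ge f^*+4\gamma$. Every output of $\mathrm{Solve}$ then satisfies (10), so a returned node is comparable with every heavy node.

Call a heavy node $y$ a *target* if some minorant $\ell_0$ with $\ell_0[S]\ge\operatorname{val}(S)-2\delta$ has $\bar\mu_0(y)\ge\gamma$. Non-root prefixes of targets are targets. We claim that if there is a target $y$ of depth $s$, then the test succeeds with probability at least $1/4$.

At least half the entries of $\sigma(y)$ are $\pm1$. So with probability at least $1/4$, the chosen sign times $\sigma(y)_j$ equals $-1$. In that event (8) and (10) show that every minorant with $\ell[S]\ge f^*$ satisfies

$$|\ell'(h)/\gamma-\bar\mu(y)|\le\gamma/10+\kappa\le\gamma/8 .$$

Apply this to the output $\ell$ and to $\ell_0$. Since $\ell_0\le f$, inequality (9) gives

$$\operatorname{val}(S)+\gamma\Big(\bar\mu(y)+\frac\gamma8\Big)\ge\ell[S]+\ell'(h)\ge\ell_0[S]+\ell_0'(h)-\delta\ge\operatorname{val}(S)+\frac{7\gamma^2}8-3\delta .$$

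Thus $\bar\mu(y)\ge\gamma/2$, which proves the claim.

**Step 4: one phase.** Perform binary search on the depth. Treat depth $0$ as a success that returns the root, and depth $D+1$ as a failure. Repeat each test $N$ times, and count it as a success if any repetition succeeds. The search ends with a success at some depth $s$, returning a node $z$, and a failure at depth $s+1$. Let $S'$ be $S$ together with all prefixes of $z$.

Assume $\operatorname{val}(S)\ge f^*+4\gamma$, and that no depth containing a target was declared a failure. Every target then has depth at most $s$ and is comparable with $z$, so it belongs to $S'$. We claim that

$$\operatorname{val}(S')\le\operatorname{val}(S)-\delta .$$

Otherwise (9), applied to $S'$ with $h=0$, gives a minorant with $\ell[S]\ge\ell[S']\ge\operatorname{val}(S)-2\delta$. Let $\mu$ be its measure. Let $\partial S'$ be the set of minimal nodes outside $S'$, and let $\pi v$ be the longest prefix of $v$ in $S'$. If $v\succeq y\in\partial S'$, then for every non-root node $u$,

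$$R(v,u)-R(\pi v,u)\le\mathbf 1\{u\succeq y\}.$$

Evaluating $\ell$ at $\sum_v\lambda^*_vq_{\pi v}\in Q_{S'}$ and using (8), we obtain

$$\ell[S']\le f^*+2\zeta+\sum_{y\in\partial S'}\bar\lambda^*(y)\,\bar\mu(y).$$

No node of $\partial S'$ is a target, so each product has a factor smaller than $\gamma$. The subtrees of these nodes are disjoint, so the sum is at most $2\gamma$. Thus $\ell[S']\le f^*+3\gamma<\operatorname{val}(S)-2\delta$, a contradiction.

Start with $S=\{\emptyset\}$, for which $\operatorname{val}(S)\le f^*+2$, and run $\lceil2/\delta\rceil$ phases. They contain $J=O_\gamma(\log D)$ binary search steps. Choose $N=O(\log J)$ so that $J(3/4)^N\le1/3$. With probability at least $2/3$ the final set has $\operatorname{val}(S)<f^*+4\gamma$. The best query of a last call to $\mathrm{Solve}(S,0)$ then has error at most $5\gamma+\delta\le6\gamma$.

Throughout, $|S|=O_\gamma(D)$. Each of the at most $JN+1$ calls to $\mathrm{Solve}$ therefore costs $O_\gamma(\log D)$ queries. □

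### 3.2 A Matching Lower Bound on Randomized Oracle Complexity

The next theorem needs neither symmetry nor convexity of $\mathcal X$.

**Theorem 4.** *Let the pair be normalized, let $\beta\in(0,1]$, and let $T\ge1$ be an integer with $m^{\rm rand}(\beta)\le T$. Then*

$$m(2\beta)\le\operatorname{cut}(2\beta)+1\le\Big(\frac{34\,T^2}{\beta}\Big)^{T+1}.$$

As in Nemirovski (1994), we hide the later pieces of a maximum behind decreasing offsets. His argument uses concentration of random directions, which is not available for a general $\mathcal X$. We use instead the fact that a bounded sequence rarely sets a new record by a fixed amount.

*Proof.* The first inequality is (1). For the second, put

$$\delta=\frac\beta{2T},\qquad K=\Big\lceil\frac{32T^2}\beta\Big\rceil,\qquad B=\Big\lceil\frac{30}\beta\Big\rceil,\qquad L_j=(K+1)^{T-j}B .$$

Since $L_0\le(34T^2/\beta)^{T+1}$, it suffices to rule out a winning strategy for the adversary with margin $2\beta$ over $L_0$ rounds. Suppose there is one.

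At any position, the strategy answers a move $w$ with some $x$. This defines a cut $\ell^w=\langle\,\cdot-w,x\rangle$, which vanishes at $w$ and takes values in $[-2,2]$ on $\mathcal W$. By compactness, finitely many of the open sets $\{\ell^w>-\beta/4\}$ cover $\mathcal W$. By the minimax theorem, some mixture of these cuts is at least $-\beta/4$ on all of $\mathcal W$.

Let the player draw each move from this mixture. We obtain random cuts $\ell_1,\dots,\ell_{L_0}$ such that

$$\mathbb E[\ell_t(w)\mid\text{the first $t-1$ rounds}]\ge-\beta/4\ \ \text{for all }w\in\mathcal W,\qquad \min_{\mathcal W}\max_t\ell_t<-2\beta . \tag{11}$$

Independently draw $k_1,\dots,k_T$ uniformly from $[K]$. Put $n_0=0$, $n_j=n_{j-1}+k_jL_j$ for $j\le T$, and $n_{T+1}=n_T+B$. The sequence $n_j+L_j$ is non-increasing, so $n_{T+1}\le n_j+L_j\le L_0$ for all $j\le T$. Define

$$f_j=\max_{i\le j}\ \max_{n_{i-1}<t\le n_i}(\ell_t-i\delta),\qquad f=f_{T+1}.$$

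Fix a deterministic algorithm with $T$ queries. Consider the ideal run in which its $j$-th query $w_j$ is answered according to $f_j$. Condition on all the cuts and on $k_1,\dots,k_{j-1}$. This fixes $w_j$ and leaves $k_j$ uniform. The sequence

$$H(k)=\max\{\ell_t(w_j):\ n_{j-1}<t\le n_{j-1}+kL_j\},\qquad 1\le k\le K+1,$$

is non-decreasing and lies in $[-2,2]$. Hence $H(k_j+1)\ge H(k_j)+\delta$ has probability at most $4/(\delta K)\le1/(4T)$.

Outside this event, every piece of $f$ that is absent from $f_j$ is strictly below $f_j$ at $w_j$. Then $f=f_j$ near $w_j$. So with probability at least $3/4$, the ideal run is the true run on $f$.

Now condition on $k_1,\dots,k_T$. The ideal output $\hat w$ is determined by the first $n_T$ rounds. By (11) and the bound $\ell_t\le2$, each of the next $B$ cuts has conditional probability at least $\beta/10$ of satisfying $\ell_t(\hat w)\ge-\beta/2$. At least one does so with probability at least $1-e^{-3}$. In that case

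$$f(\hat w)-\min_{\mathcal W}f>\Big(-\frac\beta2-(T+1)\delta\Big)+(2\beta+\delta)=\beta .$$

Every deterministic algorithm thus succeeds on this distribution with probability at most $1/4+e^{-3}<2/3$. This contradicts $m^{\rm rand}(\beta)\le T$. □

**Corollary 5.** *Fix $\beta\in(0,1/8]$. Among normalized pairs with $m^{\rm rand}(\beta)\le T$, the largest value of $m(2\beta)$ is $T^{\Theta(T)}$ as $T\to\infty$. The same holds if $\mathcal X$ is required to be centrally symmetric. The implied constants depend only on $\beta$.*

*Proof.* The upper bound is Theorem 4. For the lower bound apply Theorem 1 with $D=\lfloor T^{cT}\rfloor$ and a sufficiently small $c=c(\beta)>0$, noting that $\log D/\log\log D=(c+o(1))T$. □

## 4 Online Learning With Linear Predictors

Srebro & Sridharan (2012) deduced statistical learning rates from oracle complexity. Online learnability of the class $\{x\mapsto\langle w,x\rangle:w\in\mathcal W\}$ is characterized by the finiteness at all scales of the following dimension (Rakhlin *et al.*, 2015).

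**Definition 4.** The sequential fat-shattering dimension $\operatorname{sfat}_\beta(\mathcal W,\mathcal X)$ is the largest $N$ for which there are $x_t(\varepsilon_{<t})\in\mathcal X$ and $s_t(\varepsilon_{<t})\in\mathbb R$ with the following property. For every $\varepsilon\in\{\pm1\}^N$, some $w\in\mathcal W$ satisfies

$$\varepsilon_t\big(\langle w,x_t(\varepsilon_{<t})\rangle-s_t(\varepsilon_{<t})\big)>\beta/2\quad\text{for all }t\le N.$$

If $\mathcal X$ is centrally symmetric, then

$$\operatorname{sfat}_{2\beta}\le\operatorname{cut}(\beta). \tag{12}$$

Indeed, if $\langle w_t,x_t\rangle\ge s_t$, the adversary replies with $x_t$ and sets $\varepsilon_t=-1$. Otherwise it replies with $-x_t$ and sets $\varepsilon_t=1$.

By (12) and Theorem 4, any optimization algorithm, even a randomized one, gives an upper bound on the sequential dimension. The next theorem shows that the order of this bound cannot be improved, even for deterministic algorithms. It also shows that enlarging the feasible set can make optimization exponentially easier.

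**Theorem 6.** *For every $\beta\in(0,1/4]$ and $D\ge D_0(\beta)$ there are normalized pairs $(\mathcal W_0,\mathcal X)$ and $(\mathcal W,\mathcal X)$, with $\mathcal W_0\subset\mathcal W$ and $\mathcal X$ centrally symmetric, such that*

$$\operatorname{sfat}_{1/4}(\mathcal W_0,\mathcal X)\ge D,\qquad m(1/4,\mathcal W_0,\mathcal X)\ge D,\qquad m(\beta,\mathcal W,\mathcal X)\le\frac C{\beta^4}\,\frac{\log D}{\log\log D}.$$

*Here, as in Definition 2, queries are confined to the feasible set.*

*Proof.* Repeat the construction of Theorem 1 with $M=1$, allowing only the mask $a=1$, and take $\mathcal W_0=P$. The assumption on $j$ now always holds. Steps 2 to 4 therefore describe a deterministic algorithm over $\mathcal W$ with the same guarantee.

Points of $P$ vanish on the mask coordinates. So Step 1 still applies to $\mathcal W_0$, using only Lemma 2(b).

For the shattering bound, at a node $v$ choose two children $v'$ and $v''$. Present the vector $A_{|v'|}\xi_{v'}+B_{|v'|}e_1$ with threshold $1/2$. Move to $v'$ on a positive sign and to $v''$ on a negative sign. If the walk ends at the leaf $z$, then $p_z$ realizes all the signs with margin at least $1/2-\kappa$. After $\mathcal X$ is halved, the margin still exceeds $1/8$. □

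**Corollary 7.** *Fix $\beta\in(0,1/16]$, and consider normalized pairs with $\mathcal X$ centrally symmetric. The following hold as $T\to\infty$, with constants depending only on $\beta$.*

1. *Among pairs with $m(\beta)\le T$, the largest value of $\operatorname{sfat}_{4\beta}$ is $T^{\Theta(T)}$. So is the largest value of $\operatorname{cut}(2\beta)$.*
2. *Let $\Delta(\mathcal W,\mathcal X)$ be any parameter that does not decrease when $\mathcal W$ is enlarged, and let $\Psi$ be non-decreasing. If $m(1/4)\le\Delta\le\Psi(m(\beta))$ for all pairs, then $\Psi(T)\ge T^{\Omega(T)}$.*

*Proof.* The upper bounds in the first part follow from Theorem 4 and (12). Now take the pairs of Theorem 6 with $D=\lfloor T^{cT}\rfloor$, where $c$ is small enough that $m(\beta,\mathcal W,\mathcal X)\le T$. For $(\mathcal W,\mathcal X)$ we have $D\le\operatorname{sfat}_{4\beta}\le\operatorname{cut}(2\beta)$, which completes the first part. For the second,

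$$D\le m(1/4,\mathcal W_0,\mathcal X)\le\Delta(\mathcal W_0,\mathcal X)\le\Delta(\mathcal W,\mathcal X)\le\Psi(T).\qquad\square$$

The second part covers shattering dimensions, packing numbers and Rademacher complexities of the linear class, sequential or not, and all non-decreasing combinations of them. In the model of Srebro & Sridharan (2012), none of these characterizes oracle complexity up to a polynomial, even after a constant change in accuracy.

## 5 Discussion

At fixed accuracy, and allowing a constant change in accuracy, the largest gap between randomized and deterministic oracle complexity over the classes $\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$ is $T$ versus $T^{\Theta(T)}$. The same is true of the gap between deterministic optimization and the cutting plane game. Both gaps arise because the oracle of a convex function must return a *largest* affine piece. By tilting its query, an algorithm can influence which piece that is.

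We have counted queries only, and our geometries are constructed for the purpose. In Theorems 1 and 6 the set $\mathcal X$ is not convex, and in Theorem 3 it is not symmetric. We claim no separation when it has both properties. For convex $\mathcal X$, Theorem 3 does not reach the bound of Theorem 4, and the exact size of the largest gap in that case remains open.

## Appendix

*Proof of Lemma 2.* For each node of depth less than $D$ and each label, assign to the $k$ children with that label the columns of an independent Haar orthogonal matrix. The vectors of two distinct nodes are then either orthogonal, or independent and uniform on the sphere. In the latter case the spherical cap bound gives

$$\Pr(|\langle\xi_y,\xi_z\rangle|>\kappa)\le2e^{-k\kappa^2/2}.$$

There are at most $2(k|\Sigma|)^D$ nodes. So (a) fails with probability at most $4(k|\Sigma|)^{2D}e^{-k\kappa^2/2}<1$.

For (b), let $\Pi$ be the orthogonal projection onto the span of the given vectors. The $k$ children with the given label form an orthonormal basis, so $\sum_z\|\Pi\xi_z\|_2^2\le2D\le k\kappa^2$. One of them has $\|\Pi\xi_z\|_2\le\kappa$, and we take $\eta=\xi_z-\Pi\xi_z$.

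For (c), take an extreme point of the intersection of $[-1,1]^M$ with the orthogonal complement of the given vectors. Suppose more than $D$ of its entries lie in $(-1,1)$. Then some non-zero vector supported on those entries is orthogonal to the given vectors, and moving along it in both directions contradicts extremality. □
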